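# A Short Convergence Proof for the Generalized Preconditioned MHSS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized preconditioned MHSS (GPMHSS) method is a two-parameter iteration for $(W+iT)x=b$, where $W$ and $T$ are real symmetric, $W$ is positive definite and $T$ is positive semidefinite. Dehghan, Dehghani-Madiseh and Hajarian proved that it converges when the parameters lie in an explicit region. We give a short proof of their theorem on the whole region: squaring the two error equations produces a telescoping sum. The proof needs no iteration matrix, spectral radius or matrix norm. The same inequality covers the boundary curve excluded from their theorem.

**Keywords:** complex symmetric linear system, modified Hermitian and skew-Hermitian splitting, GPMHSS iteration, energy method.

**AMS Subject Classification:** 65F10.

## 1 Introduction

This note concerns splitting iterations for the linear system
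$$Ax=b,\qquad A=W+iT, \tag{1.1}$$
in which $b\in\mathbb C^n$, the matrix $W\in\mathbb R^{n\times n}$ is symmetric positive definite, and $T\in\mathbb R^{n\times n}$ is symmetric positive semidefinite. Since $\operatorname{Re}(z^*Az)=z^*Wz>0$ for $z\ne0$, the system has a unique solution $x_\star$. Structural dynamics and optical tomography are two sources of such problems; others are listed in [1].

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [4] alternates between the two terms of $A$. Bai, Benzi and Chen modified it so that both subsystems have real positive definite matrices (MHSS) [1], and then added a preconditioner (PMHSS) [2]. Following an idea of Yang, An and Wu [12], Dehghan, Dehghani-Madiseh and Hajarian [7] gave each half-step its own parameter. Their scheme is the following.

**The GPMHSS iteration method:** Fix $\alpha,\beta>0$ and a symmetric positive definite matrix $P\in\mathbb R^{n\times n}$. Starting from $x^{(0)}\in\mathbb C^n$, define the iterates for $k\ge0$ by
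$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-iT)x^{(k)}+b,\\[2pt] (\beta P+T)x^{(k+1)}=(\beta P+iW)x^{(k+\frac12)}-ib.\end{cases} \tag{1.2}$$
The choice $\beta=\alpha$ gives PMHSS, and the further choice $P=I$ gives MHSS.

The convergence proof in [7] follows the pattern of [1, 4]. It forms the iteration matrix, rearranges it by two similarity transformations, and bounds its spectral radius by a product of two matrix norms. These norms are evaluated by diagonalization, and the resulting maxima are estimated. This pattern underlies the proofs of the theorem known to us, and it remains in use for related methods [13, 14].

We work with the error vectors instead. When the two error equations are squared, the imaginary unit disappears and one term cancels between them. What remains is a telescoping inequality whose coefficients are nonnegative exactly when the parameters lie in the region of [7] or on its upper boundary curve.

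The technique is classical for the Peaceman–Rachford method [11]. Expanding the squared norm of a shifted operator applied to a vector is the idea behind Kellogg's lemma [9]. Lions and Mercier [10] used a decreasing squared norm to prove convergence for monotone operators; see also [6, Section 6.4.2]. Our contribution is to apply this technique to (1.2), with its unequal shifts and factors $\pm i$. We have not seen this done before.

Section 2 contains the theorem and its complete proof. Section 3, which is not needed for that proof, treats the borderline cases, and Section 4 concludes.

## 2 The GPMHSS Convergence Theorem

Throughout, $\|\cdot\|$ is the Euclidean norm. If $S$ is real symmetric and $z\in\mathbb C^n$, then $z^*Sz$ is real. Hence, for real $t$,
$$\begin{aligned}\|(tI+S)z\|^2&=t^2\|z\|^2+2t\,z^*Sz+\|Sz\|^2,\\ \|(tI\pm iS)z\|^2&=t^2\|z\|^2+\|Sz\|^2.\end{aligned} \tag{2.1}$$
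The only fact about eigenvalues used in the proof is Rayleigh's inequality $z^*Sz\ge s_{\min}\|z\|^2$, where $s_{\min}$ is the least eigenvalue of $S$ [8, Theorem 4.2.2].

**Theorem 1** ([7, Theorem 1]). *Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semidefinite, and let $P=R^TR$ with $R\in\mathbb R^{n\times n}$ nonsingular. Write $\lambda_{\min}$ and $\mu_{\min}$ for the least eigenvalues of $\hat W=R^{-T}WR^{-1}$ and $\hat T=R^{-T}TR^{-1}$. If $\alpha>0$ and*
$$\sqrt{\alpha^2+\mu_{\min}^2}-\mu_{\min}\le\beta<\sqrt{\alpha^2+2\alpha\lambda_{\min}}, \tag{2.2}$$
*then, for every $x^{(0)}\in\mathbb C^n$, the iteration* (1.2) *converges to the unique solution $x_\star$ of* (1.1).

*Proof.* Condition (2.2) says that $\beta>0$ and
$$p:=\alpha^2+2\alpha\lambda_{\min}-\beta^2>0,\qquad q:=\beta^2+2\beta\mu_{\min}-\alpha^2\ge0.$$
Both equations in (1.2) hold when every iterate is replaced by $x_\star$. Subtracting and multiplying by $R^{-T}$, we find that the errors $u_k=R(x^{(k)}-x_\star)$ and $v_k=R(x^{(k+\frac12)}-x_\star)$ satisfy
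$$(\alpha I-i\hat T)u_k=(\alpha I+\hat W)v_k,\qquad(\beta I+i\hat W)v_k=(\beta I+\hat T)u_{k+1}. \tag{2.3}$$
Put $E_k=\alpha^2\|u_k\|^2+\|\hat Tu_k\|^2$. Take squared norms in these two equations in turn, using (2.1), and apply Rayleigh's inequality after each:
$$\begin{aligned}
E_k&=\alpha^2\|v_k\|^2+2\alpha\,v_k^*\hat Wv_k+\|\hat Wv_k\|^2\\
&\ge p\|v_k\|^2+\beta^2\|v_k\|^2+\|\hat Wv_k\|^2\\
&=p\|v_k\|^2+\beta^2\|u_{k+1}\|^2+2\beta\,u_{k+1}^*\hat Tu_{k+1}+\|\hat Tu_{k+1}\|^2\\
&\ge p\|v_k\|^2+q\|u_{k+1}\|^2+E_{k+1}.
\end{aligned} \tag{2.4}$$
Summing over $k$ gives $p\sum_k\|v_k\|^2\le E_0$, so $v_k\to0$. Then $u_{k+1}=(\beta I+\hat T)^{-1}(\beta I+i\hat W)v_k\to0$, that is, $x^{(k)}\to x_\star$. $\square$

The proof in [7] passes through a bound $\tau(\alpha,\beta)=fg$ for the convergence factor, where
$$f=\max_{\lambda\in\sigma(\hat W)}\frac{|\beta+i\lambda|}{\alpha+\lambda},\qquad g=\max_{\mu\in\sigma(\hat T)}\frac{|\alpha-i\mu|}{\beta+\mu},$$
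and $\sigma$ denotes the spectrum. This bound is not part of Theorem 1, but it too can be read from (2.3). Expanding in orthonormal eigenbases of $\hat T$ and $\hat W$ gives
$$E_{k+1}^{1/2}\le g\,\|(\beta I+\hat T)u_{k+1}\|=g\,\|(\beta I+i\hat W)v_k\|\le fg\,\|(\alpha I+\hat W)v_k\|=\tau(\alpha,\beta)\,E_k^{1/2}.$$

## 3 The Borderline Cases

### 3.1 The right endpoint

Theorem 1 remains true for $\beta=\sqrt{\alpha^2+2\alpha\lambda_{\min}}$. In that case $p=0$ and $q=2\alpha\lambda_{\min}+2\beta\mu_{\min}>0$. Summing (2.4) gives $q\sum_k\|u_{k+1}\|^2\le E_0$, so $u_k\to0$.

No other $\beta>0$ guarantees convergence if only $\alpha$, $\lambda_{\min}$ and $\mu_{\min}$ are known. To see this, fix $\lambda>0$ and $\mu\ge0$, and take
$$R=I,\qquad W=\operatorname{diag}(\lambda,t),\qquad T=\operatorname{diag}(t,\mu),\qquad t\ge\max\{\lambda,\mu\}.$$
Then $\lambda_{\min}=\lambda$ and $\mu_{\min}=\mu$. By (2.3), each step multiplies the two components of the error by
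$$m_1=\frac{(\beta+i\lambda)(\alpha-it)}{(\alpha+\lambda)(\beta+t)},\qquad m_2=\frac{(\beta+it)(\alpha-i\mu)}{(\alpha+t)(\beta+\mu)}.$$
As $t\to\infty$,
$$|m_1|^2\to1-\frac{p}{(\alpha+\lambda)^2},\qquad |m_2|^2\to1-\frac{q}{(\beta+\mu)^2}.$$
If $\beta>0$ lies outside the closure of the interval (2.2), then $p<0$ or $q<0$. For large $t$ the iteration therefore diverges from some initial vector.

### 3.2 Two semidefinite parts

Suppose now that $W$ and $T$ are only symmetric positive semidefinite, that $A$ is nonsingular, and that $\beta=\alpha>0$. If $W$ and $T$ are both singular, then $\tau(\alpha,\alpha)=1$, and the product bound does not prove convergence. The telescoping argument still does. Semidefinite problems have been studied in [3, 5], and we include this case only to compare the two arguments.

The two equalities in (2.4), with Rayleigh's inequality omitted, give
$$E_k-E_{k+1}=2\alpha\big(v_k^*\hat Wv_k+u_{k+1}^*\hat Tu_{k+1}\big).$$
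Both quadratic forms are thus summable over $k$. Since $\hat W$ and $\hat T$ are positive semidefinite, it follows that $\hat Wv_k\to0$ and $\hat Tu_k\to0$. The first equation in (2.3) now gives $\alpha(u_k-v_k)=\hat Wv_k+i\hat Tu_k\to0$, and so $(\hat W+i\hat T)u_k\to0$. The matrix $\hat W+i\hat T=R^{-T}AR^{-1}$ is nonsingular, hence $u_k\to0$.

## 4 Concluding Remarks

The convergence theorem of [7] follows from the single inequality (2.4), which also explains the parameter region. The upper limit on $\beta$ makes the coefficient $p$ of the half-step error positive. The lower limit makes the coefficient $q$ of the full-step error nonnegative. The argument does not address which parameters give the fastest convergence for a particular system.
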